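\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbf T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Fin}{F_{\rm in}}
\newcommand{\Fout}{F_{\rm out}}
\newcommand{\ls}{\lambda_*}
\newcommand{\nn}{\mathsf n}
\newcommand{\ff}{\mathsf f}
\newcommand{\cc}{\mathsf c}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
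\DeclareMathOperator{\Var}{Var}

\title{A Breit--Wigner Law for Higher-Order Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order spectral clustering reads the communities of a geometric graph from the eigenvector whose eigenvalue is nearest to an ideal value $\ls$. Existing guarantees need a spectral gap. We determine what happens when the community signal is weak and the gap closes. For dense geometric graphs in dimension $d\ge2$, the community vector spreads over the eigenvectors around $\ls$ with a Lorentzian profile of explicit, polylogarithmic width. When inter-community edges are thinned at random, on a typical rectangular torus, this holds for all signals from a power of $\log n$ up to $o(\sqrt n\log^{d-1}n)$, and beyond this order one eigenvector recovers the communities. We also prove the law for the Geometric Block Model in a polynomial range of signals. It gives an exact formula for the part of the community vector contained in a spectral embedding of any dimension. With few revealed labels, such embeddings recover the communities far below the Kesten--Stigum bound.
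\end{abstract}

\section{Introduction}

Spectral clustering rests on the idea that communities create isolated eigenvalues. In the Stochastic Block Model (SBM) this idea leads to a sharp answer. Let $\ls$ be the expected difference between the numbers of neighbours of a node inside and outside its community. In a dense SBM on $n$ nodes, an informative eigenvalue leaves the bulk when $\ls$ crosses the Kesten--Stigum bound, which is of order $\sqrt n$. Below the bound the two communities cannot be recovered. See \cite{Abbe} for the SBM and \cite{BBP} for this type of spectral transition.

When edges also depend on hidden positions, the geometry creates large eigenvalues of its own. Models of this kind include the Geometric Block Model (GBM) \cite{GMPS} and the Euclidean graphs of \cite{ABS}. Avrachenkov, Bobu and Dreveton \cite{ABD} placed them in a common framework, the Soft Geometric Block Model (SGBM), and proposed higher-order spectral clustering (HOSC). This algorithm splits the nodes by the signs of the eigenvector whose eigenvalue is nearest to $\ls$. They proved consistency when $\ls$ is of order $n$ and avoids the other points of the limiting spectrum. The method was extended to more communities in \cite{Allem}. Avrachenkov, Sibemberg and Van Werde \cite{ASV} allowed general geometries and sparser graphs. They also handled a limiting eigenvalue of finite multiplicity, by using all the eigenvectors in a spectral window. Geometric perturbations of the SBM were studied in \cite{PP}.

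In \cite{ABD,Allem,ASV} the community signal is comparable to the degree, and a bounded number of eigenvalues is separated from the others. The convergence of a sampled kernel to its integral operator \cite{KG,Bordenave} is then enough. For a weak signal it is not. The geometric eigenvalues accumulate at every scale below $n$, so $\ls$ is surrounded by them. Is there still an ideal eigenvector? If not, where in the spectrum are the communities, and how many eigenvectors does one need?

We answer these questions for dense graphs in dimension $d\ge2$. Put
\begin{equation}\label{eq:gamma}
\gamma=\frac{\pi}{2\,(d-1)!}\Big(\frac4{\pi^2}\Big)^{d}\log^{d-1}\frac n{\ls},
\qquad N=\frac{n\gamma^2}{\ls^2}.
\end{equation}
Our main model is a random geometric graph whose inter-community edges are thinned at random. For typical parameters we prove the following.
\begin{itemize}
\item If $N\to0$, HOSC is weakly consistent.
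\item If $N\to\infty$ and $\ls$ exceeds a power of $\log n$, every eigenvector is asymptotically orthogonal to the community vector. The spectral measure of this vector is asymptotically the Cauchy distribution with centre $\ls$ and half-width $\gamma$, known in physics as the Breit--Wigner or Lorentzian line shape.
\item In the second case, the $m$ eigenvectors nearest to $\ls$ carry a fraction $\frac2\pi\arctan\frac{\pi m}{2N}+o(1)$ of the squared norm of the community vector. Any number of revealed labels that is much larger than $N$ then suffices for weak consistency.
\end{itemize}
The last two statements are also proved for the GBM, with an explicit condition on the radius, for signals up to a power of $n$. Thus the ideal eigenvector disappears at $\ls\asymp\sqrt n\log^{d-1}n$, slightly above the Kesten--Stigum bound. The ideal eigenvalue, on the other hand, keeps locating the communities down to polylogarithmic signals.

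Lorentzian profiles go back in random matrix theory to Wigner \cite{Wigner}. They are known rigorously for a diagonal matrix plus a Wigner matrix \cite{Benigni}, and related weak-coupling limits are known for random Schr\"odinger operators \cite{EY}. Here the broadening comes from only $n$ random positions. Our proof iterates Schur complements over dyadic scales, in the spirit of \cite{BFS}, and ends with Pastur's equation \cite{Pastur}. It also needs the Fourier coefficients of the connectivity function to be equidistributed just above their mean spacing. We obtain this by averaging over the shape of the torus, an idea used by Sarnak \cite{Sarnak} for Laplace eigenvalues.

Section~\ref{sec:model} defines the models. Section~\ref{sec:spectrum} states and proves the line shape, and Section~\ref{sec:consistency} applies it to clustering. Section~\ref{sec:conclusion} lists open questions. Four auxiliary lemmas are proved in the Appendix.

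\section{Model definition and notations}\label{sec:model}

\subsection{Notations}

The dimension $d\ge2$ is fixed. We write $\T^d=\R^d/\Z^d$, $\widehat F(k)=\int F(x)\exp(-2\pi i\,k\cdot x)\,dx$, $\sinc x=\sin x/x$, and $\br k=\prod_j\max(1,|k_j|)$ for $k\in\Z^d$. For a matrix $X$, $\|X\|$ is the operator norm and $\|X\|_q$ is the Schatten $q$-norm. If $X$ is Hermitian, $n_+(X)$ is its number of positive eigenvalues. Scalars are identified with multiples of the identity. We write $a\lesssim b$ for $a\le Cb$, and w.h.p.\ for ``with probability tending to one''.

Let $\C_+$ be the upper half-plane. We use the following standard fact. If the Stieltjes transforms of positive measures converge pointwise on $\C_+$, they converge locally uniformly. If the limit is a constant $i\theta$, the measures converge vaguely to $\theta\,dx/\pi$. By passing to subsequences, the same holds for convergence in probability.

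\subsection{Soft Geometric Block Model with a weak signal}

Node $i\in[n]$ has a uniform position $X_i\in\T^d$ and a uniform label $\sigma_i\in\{\pm1\}$, all independent. (The labels are independent as in \cite{ASV}, whereas \cite{ABD} takes them exactly balanced.) Given these, edges appear independently. The probability of the edge $ij$ is $\Fin(X_i-X_j)$ if $\sigma_i=\sigma_j$, and $\Fout(X_i-X_j)$ otherwise. The positions are not observed. We study two cases.

\begin{example}[Thinned model]\label{ex:thin}
For $\rho\in(0,\frac12)^d$ and $p\in(0,1]$, let $\Fin$ be the indicator of $\prod_j[-\rho_j,\rho_j]$, and let $\Fout=(1-p)\Fin$. After rescaling the axes, this is the $\ell_\infty$ random geometric graph on a rectangular torus, with each inter-community edge deleted with probability $p$.
\end{example}

\begin{example}[GBM]\label{ex:gbm}
For fixed $r\in(0,\frac12)$ and $\delta=\delta_n\downarrow0$, let $\Fin(x)=1(\|x\|_\infty\le r+\delta)$ and $\Fout(x)=1(\|x\|_\infty\le r-\delta)$.
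\end{example}

The \emph{ideal eigenvalue} is $\ls=\frac n2\int(\Fin-\Fout)$. It is of order $np$ in the first example and $n\delta$ in the second. Let $A$ be the adjacency matrix, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$. The \emph{community vector} and its spectral measure are
\[
u=\frac{\sigma}{\sqrt n},\qquad \nu=\sum_{i=1}^n\br{u,v_i}^2\,\delta_{\lambda_i}.
\]
An estimator of $\sigma$ is \emph{weakly consistent} if its proportion of errors, up to a global sign, tends to zero in probability.

As in \cite[Proposition 2]{ABD}, some exceptional parameters must be excluded. We do this by drawing parameters at random, independently of the positions and labels. A statement in probability then holds outside a set of parameters of vanishing relative measure.

\section{The analysis of the spectrum around the ideal eigenvalue}\label{sec:spectrum}

\subsection{Limit of the spectral measure of the community vector}

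\begin{theorem}\label{thm:main}
Assume one of the following.
\begin{enumerate}
\item[(i)] In the thinned model, $\rho$ is uniform on $(0,\frac12)^d$ and $p$ is uniform on $[p_n,2p_n]$, where $np_n\ge(\log n)^{d+800}$ and $np_n=o(\sqrt n\log^{d-1}n)$.
\item[(ii)] In the GBM, ${\rm dist}(mr,\Z)\ge m^{-1-o(1)}$ as $m\to\infty$, and $(\log n)^{d+800}\le n\delta\le n^\beta$ for some $\beta<\frac1{2d+1}$.
\end{enumerate}
Let $\gamma$ and $N$ be given by \eqref{eq:gamma}. Then for all $a<b$, in probability,
\begin{align}
\nu\big([\ls+a\gamma,\ls+b\gamma]\big)&\longrightarrow\int_a^b\frac{dx}{\pi(1+x^2)},\label{eq:line}\\
\frac1N\,\#\big\{i:\lambda_i\in[\ls+a\gamma,\ls+b\gamma]\big\}&\longrightarrow\frac{b-a}\pi.\label{eq:density}
\end{align}
\end{theorem}

\begin{remark}
The upper bound on $p_n$ in (i) says exactly that $N\to\infty$. Theorem~\ref{thm:threshold} shows that its order is optimal. The condition on $r$ in (ii) holds for almost every $r$ and, by Roth's theorem, for every algebraic irrational. The exponent $800$ has not been optimized.
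\end{remark}

\begin{remark}
The residual $\|Au-\ls u\|$, which drives the perturbation argument of \cite{ABD}, is of order $\sqrt n$. It is larger than $\ls$ itself in most of the range of Theorem~\ref{thm:main}. Nevertheless, almost all the mass of $\nu$ lies at a polylogarithmic distance from $\ls$.
\end{remark}

We first reduce the theorem to deterministic conditions on the Fourier coefficients, and then verify them.

\subsection{Conditions on the Fourier coefficients}

A \emph{mode} is a pair $\chi=(k,\pm)$, with $k\in\Z^d$ and $\|k\|_\infty\le n^3$, such that
\[
t_\chi=\tfrac n2\big(\widehat F_{\rm in}(k)\pm\widehat F_{\rm out}(k)\big)\ne0 .
\]
We call $(k,+)$ a \emph{geometric mode} and $(k,-)$ a \emph{label mode}. Let $\Phi$ be the matrix with $n$ rows and entries
\[
\Phi_{j,(k,+)}=n^{-1/2}\exp(2\pi i\,k\cdot X_j),\qquad
\Phi_{j,(k,-)}=n^{-1/2}\sigma_j\exp(2\pi i\,k\cdot X_j).
\]
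Its rows are independent and $\E\,\Phi^*\Phi=I$. The mode $\chi_0=(0,-)$ has column $u$, and $t_{\chi_0}=\ls$. The symbol $\sum'$ denotes a sum over modes other than $\chi_0$.

In this subsection $\gamma$ is any positive sequence. Define
\[
\Lambda=\frac\ls\gamma,\qquad N=\frac n{\Lambda^2},\qquad
e_\chi=\Lambda\Big(1-\frac\ls{t_\chi}\Big),\qquad
g(\zeta)=\frac1N{\sum_\chi}'\frac1{e_\chi-\zeta}.
\]
When $t_\chi$ is near $\ls$, the number $e_\chi$ is approximately $(t_\chi-\ls)/\gamma$. Consider three conditions.
\begin{enumerate}
\item[(C1)] $\sum'(1+|e_\chi|)^{-1}\le N\log^2n$ and $\sum'(1+|e_\chi|)^{-1.005}=O(N)$.
\item[(C2)] $g(\zeta)\to i\theta$ for every $\zeta\in\C_+$.
\item[(C3)] For every fixed $H$, $\ \max_j\#\{k:|e_{(k,+)}|\le H,\ 2^j\le\max(1,|k_1|)<2^{j+1}\}=o(N)$.
\end{enumerate}

\begin{proposition}\label{prop:criterion}
Consider Example~\ref{ex:thin}, with $\rho$ in a compact subset of $(0,\frac12)^d$, or Example~\ref{ex:gbm}. Let the parameters be deterministic. Assume $\gamma\to\infty$, $\Lambda\ge(\log n)^{800}$, (C1) and (C2).
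\begin{enumerate}
\item[(a)] If $\theta=1$, $N\to\infty$ and (C3) holds, then \eqref{eq:line} and \eqref{eq:density} hold.
\item[(b)] If $\theta=0$ and $N=1$, the eigenvector $v$ whose eigenvalue is nearest to $\ls$ satisfies $|\br{u,v}|\to1$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
We first remove the modes outside a polylogarithmic window, with errors small in operator norm. We then shrink the window to a bounded one, at the price of errors of small rank. Finally we use the independence of the labels.

Let $T=\diag(t_\chi)$, $e=\diag(e_\chi)$, $V=\Lambda(\Phi^*\Phi-I)$ and $b(H)=N^{-1}\sum_{|e_\chi|>H}1/e_\chi$. By (C2), $N^{-1}\sum'\delta_{e_\chi}$ tends vaguely to $\theta\,dx/\pi$. The difference $b(H)-\operatorname{Re}g(i)$ is the integral against $N^{-1}\sum'\delta_{e_\chi}$ of a bounded odd function that is $O(|x|^{-3})$. With (C1), this gives
\begin{equation}\label{eq:shift}
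b(H)\to0\ \text{ for fixed }H,\qquad
|b(H)|\lesssim H^{0.005},\quad \#\{\chi:|e_\chi|\le H\}\lesssim NH^{1.005}\ \text{ for }H\ge1.
\end{equation}
Let $H_*$ be a power of two between $\log^{250}n$ and $2\log^{250}n$, so that $\Lambda\ge H_*^3$. By Lemma~\ref{lem:coarse}(a), the only label mode with $|e_\chi|\le H_*$ is $\chi_0$. For $H\le H_*$, let $K_H$ be the restriction of $e+V-b(H)$ to the geometric modes with $|e_\chi|\le H$. It depends only on the positions. Let $\widetilde K$ be defined like $K_{H_*}$, but with $\chi_0$ included.

\medskip\noindent
(i) \emph{Reduction to $\widetilde K$.} Let $W=A-\E[A\mid X,\sigma]$ and $W'=A-\Phi T\Phi^*$. In the GBM, $W=0$. In the thinned model we use \cite[Theorem 5.2]{LR}: a graph with independent edges of probabilities at most $p$, where $np\ge\log n$, is w.h.p.\ within $O(\sqrt{np})$ of its mean in operator norm. Applied to the deleted edges, it gives $\|W\|\lesssim\sqrt\ls$.

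The off-diagonal entries of $W'-W$ are tails of Fourier series, of mean square $O(n^{-3})$. Its diagonal entries are, up to sign, cubical partial sums of the Fourier series of $\Fin$ at $0$, which are bounded. Hence $\|W'-W\|=O(1)$ w.h.p.

Fix $\zeta\in\C$, put $z=\ls+\gamma\zeta$, and define
\[
\mathcal M=\Lambda z\big(\Phi^*(z-W')^{-1}\Phi-T^{-1}\big)=e+V-\zeta+E',\qquad
E'=\frac\zeta\Lambda e+\Lambda\Phi^*W'(z-W')^{-1}\Phi .
\]
For $\zeta\in\C_+$, the Woodbury identity gives
\begin{equation}\label{eq:woodbury}
\gamma\br{u,(A-z)^{-1}u}=\Lambda^{-1}+(z/\ls)\,(\mathcal M^{-1})_{\chi_0\chi_0}.
\end{equation}
For real $\zeta$ we have $z-W'\succ0$ w.h.p. Computing the inertia of
$\left(\begin{smallmatrix}W'-z&\Phi\\ \Phi^*&-T^{-1}\end{smallmatrix}\right)$
from each of its two Schur complements then gives
\begin{equation}\label{eq:inertia}
n_+(A-z)=n_+(\mathcal M)-\#\{\chi:t_\chi<0\}.
\end{equation}

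Apply Lemma~\ref{lem:elim} to all the modes, with $H=H_*$. Its hypotheses follow from (C1) and \eqref{eq:shift}. There are polynomially many modes, so w.h.p.\ $V'=V$ and $K'=\widetilde K$. With $D$ as in that lemma, we claim that w.h.p.
\begin{equation}\label{eq:Eprime}
\|DE'D\|=o(1/H_*).
\end{equation}
The first term of $E'$ contributes $O(1/\Lambda)$. Next, $\|\Phi D\|^2=\|D^2+DVD/\Lambda\|\le2/H_*$, and $W'(z-W')^{-1}=W/z+O(1/\ls)$ in norm. The $O(1/\ls)$ term thus contributes $O(1/(\gamma H_*))$. It remains to bound $\gamma^{-1}\|D\Phi^*W\Phi D\|$. The rows $x_i$ of $\Phi D$ satisfy $|x_i|^2\le H_*^{0.01}/\Lambda^2$. Given $X$ and $\sigma$, the matrix
\[
D\Phi^*W\Phi D=\sum_{i<j}W_{ij}(x_i^*x_j+x_j^*x_i)
\]
is a sum of independent centred terms. Its variance has norm $\lesssim p\,(\Tr D^2)\|\Phi D\|^2\lesssim\gamma^2/\ls$. Inequality \eqref{eq:rosenthal} with $q\asymp\log n$ bounds its norm w.h.p.\ by $C(\gamma\ls^{-1/2}+H_*^{0.01}\Lambda^{-2})\log n$. As $\ls\ge H_*^3$, this proves \eqref{eq:Eprime}.

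By the lemma with $E=E'-\zeta$, the Schur complement of $\mathcal M$ on the modes with $|e_\chi|\le H_*$ is $\widetilde K-\zeta+\Delta$. Here $\|J\Delta J\|=o(1)$, with $J=(1+|\widetilde K|)^{-1/2}$. For $\zeta\in\C_+$ the matrix $J(\widetilde K-\zeta)J$ has a bounded inverse, so \eqref{eq:woodbury} gives
\begin{equation}\label{eq:red1}
\gamma\br{u,(A-z)^{-1}u}=\big((\widetilde K-\zeta)^{-1}\big)_{\chi_0\chi_0}+o(1).
\end{equation}
For fixed real $x$, \eqref{eq:inertia} gives, with an integer $c_n$ independent of $x$,
\begin{equation}\label{eq:red2}
n_+(\widetilde K-x-o(1))\le n_+(A-\ls-\gamma x)-c_n\le n_+(\widetilde K-x+o(1)).
\end{equation}

\noindent
(ii) \emph{Shrinking the window.} Let $\mathcal N_H(x)=n_+(K_H-x)+\#\{\chi:H<e_\chi\le H_*\}$. Take a power of two $H<H_*$ that exceeds a large constant, and $|x|\le2H^{0.8}$. Apply Lemma~\ref{lem:elim} to the modes of $K_{2H}$, with $E=-x-b(2H)$. Its hypotheses follow from \eqref{eq:shift}, and its shift is $a=b(H)-b(2H)$. By additivity of inertia, $\mathcal N_{2H}(x)$ lies between the two numbers $\mathcal N_H\big(x\pm CH^{-0.09}(1+|x|)\big)$, up to the ranks in the lemma. These ranks do not depend on $x$. Iterating from $H_*$ down to $H$, we get for $|x|\le H^{0.8}$
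\begin{equation}\label{eq:descent}
\mathcal N_H\big(x+CH^{-0.09}(1+|x|)\big)-r_H\le\mathcal N_{H_*}(x)\le
\mathcal N_H\big(x-CH^{-0.09}(1+|x|)\big)+r_H .
\end{equation}
Here $r_H$ is the sum of the ranks at all scales from $H$ to $H_*$, and $\E r_H\lesssim N/H$. The lemma also shows that, up to rank $r_H$, the matrix $K_H$ is within $2H^{0.52}$ in norm of the restriction of $e$.

Let $n\to\infty$ and then $H\to\infty$ in \eqref{eq:descent}. In case (a) we use Lemma~\ref{lem:window} and $b(H)\to0$. In case (b), $K_H$ has no modes for large $n$. In both cases,
\begin{equation}\label{eq:flat}
N^{-1}\big(\mathcal N_{H_*}(x_1)-\mathcal N_{H_*}(x_2)\big)\to\theta(x_2-x_1)/\pi\quad\text{in probability}.
\end{equation}
The eigenvalues of $\widetilde K$ and $K_{H_*}$ interlace. By \eqref{eq:red2}, we obtain \eqref{eq:density} in case (a). In case (b), w.h.p.\ $A$ has at most one eigenvalue in $[\ls-\gamma,\ls+\gamma]$.

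\medskip\noindent
(iii) \emph{The trace of the resolvent.} Let $R=(K_{H_*}-\zeta)^{-1}$ with $\zeta\in\C_+$. Put
\[
S(x)=N^{-1}\big(\mathcal N_{H_*}(x)-\#\{\chi\neq\chi_0:|e_\chi|\le H_*,\ e_\chi>x\}\big).
\]
Integration by parts and (C1) give
\[
b(H_*)+\frac1N\Tr R=g(\zeta)-\int_\R\frac{S(x)\,dx}{(x-\zeta)^2}+o(1).
\]
For large $|x|$, let $H$ be the smaller of $H_*$ and the first power of two above $|x|^{1.25}$. By \eqref{eq:descent}, which is not needed if $H=H_*$, and by Weyl's inequality,
\[
N|S(x)|\le\#\{\chi\ne\chi_0:|e_\chi-x|\le C|x|^{0.9}\}+2r_H .
\]
Hence $\E\int_{|x|>L}|S(x)|x^{-2}dx\lesssim N^{-1}\sum_{|e_\chi|>L/2}|e_\chi|^{-1.1}+L^{-1}\lesssim L^{-0.09}$ for large $L$. On $[-L,L]$, \eqref{eq:flat} and monotonicity show that $S(x)-S(0)\to0$ uniformly, in probability. Also $S(0)$ is tight, by \eqref{eq:descent} at a fixed $H$. Since $\int_\R(x-\zeta)^{-2}dx=0$, we conclude that
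\begin{equation}\label{eq:trace}
b(H_*)+N^{-1}\Tr R\to i\theta\quad\text{in probability}.
\end{equation}

\noindent
(iv) \emph{The labels.} Let $\Psi$ consist of the columns of $\Phi$ that index $K_{H_*}$. As $e_{\chi_0}=V_{\chi_0\chi_0}=0$, Schur's formula reads
\[
\big((\widetilde K-\zeta)^{-1}\big)_{\chi_0\chi_0}
=-\big(\zeta+b(H_*)+N^{-1}\sigma^{\top}\Psi R\Psi^*\sigma\big)^{-1}.
\]
By step (i), $\|\Psi^*\Psi-I\|\le H_*^{0.52}/\Lambda$ w.h.p. Condition on the positions. The last term then has mean $N^{-1}\Tr(R\Psi^*\Psi)=N^{-1}\Tr R+o(1)$. Its variance is at most
\[
2N^{-2}\|\Psi R\Psi^*\|_2^2\lesssim N^{-2}\|R\|_2^2=\frac{\operatorname{Im}\Tr R}{N^2\operatorname{Im}\zeta},
\]
which tends to zero in both cases by \eqref{eq:trace}. So the left side of \eqref{eq:red1} tends to $-1/(\zeta+i\theta)$ in probability.

For $\theta=1$ this is the Stieltjes transform of the standard Cauchy law, which proves \eqref{eq:line}. For $\theta=0$ it shows that $\nu([\ls-\gamma,\ls+\gamma])\to1$. This interval contains at most one eigenvalue, which proves (b).
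\end{proof}

\subsection{Verification of the conditions}\label{sec:verify}

We begin with a reduction that is valid whenever $\gamma\gtrsim\log^{d-1}n$ and $\Lambda\ge(\log n)^{800}$. Put $M=n/\ls$, so that $N\Lambda=M\gamma$. With $x_\chi=t_\chi/\ls$ and $w=(1-\zeta/\Lambda)^{-1}$,
\[
g(\zeta)=\frac w{M\gamma}{\sum_\chi}'\frac{x_\chi}{x_\chi-w}.
\]
Write $x_k$ for $x_{(k,+)}$. Let $I\subset(0,\infty)$ be a bounded interval whose endpoints stay away from $0$ and $1$, with $1\in I$. Call a mode \emph{resonant} if it is geometric and $x_k\in I$.

The non-resonant modes other than $\chi_0$ have $|e_\chi|\gtrsim\Lambda$. By Lemma~\ref{lem:coarse}, the sum of $1/|e_\chi|$ over them is $O(N\log n)$, so they satisfy (C1). By the same lemma, their contribution to $g$ is $O(\gamma^{-1}\log^{d-1}n)$. Under the assumptions of Theorem~\ref{thm:main}, this contribution is ${\rm p.v.}\int_{\R\setminus I}\frac{dx}{\pi x(x-1)}+o(1)$. Moreover, $(M\gamma)^{-1}\sum_k\delta_{x_k}$ then converges on $I$ to $dx/(\pi x^2)$. Since ${\rm p.v.}\int_\R\frac{dx}{\pi x(x-w)}=i/w$, condition (C2) with $\theta=1$ follows from
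\begin{equation}\label{eq:goal}
\frac1{M\gamma}\sum_{x_k\in I}\frac1{x_k-w}-\int_I\frac{dx}{\pi x^2(x-w)}\longrightarrow0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It is enough to check (C1)--(C3) in probability over $(\rho,p)$, with a tight constant in (C1). Proposition~\ref{prop:criterion} then applies along every sequence of parameters chosen from sets of probability arbitrarily close to one.

Let $\tau(p)=p/(2-p)$. Then $x_k=s_k/y$, where
\[
s_k=\frac1{\tau(p_n)}\prod_{j=1}^d\sinc(2\pi k_j\rho_j),\qquad y=\frac{\tau(p)}{\tau(p_n)}.
\]
The $s_k$ do not depend on $p$, and $y$ has a bounded density supported in $[1,3]$. Take $I=[1/(2y),4/y]$. Let $Z$ and $\varepsilon$ be the values of $M\gamma$ and $1/\Lambda$ at $p=p_n$, so that $Z\varepsilon\asymp N\to\infty$.

There are $O(Z)$ resonant modes, and each has $|e_\chi|\asymp|s_k-y|/\varepsilon$. Averaged over $y$, their contributions to the two sums in (C1) are $O(N\log n)$ and $O(N)$. So (C1) follows from Markov's inequality.

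Let $\mathfrak n_n$ and $\mathfrak n$ be the restrictions to $[\frac12,4]$ of $Z^{-1}\sum_k\delta_{s_k}$ and of $dx/(\pi x^2)$. Choose $\varepsilon'=o(\varepsilon)$ with $Z\varepsilon'\to\infty$. By Lemma~\ref{lem:fine}, $\mathfrak n_n$ can be turned into $\mathfrak n$ by moving mass over distances $O(\varepsilon')$ and making a change of total variation $o(1)$. Hence the Poisson integral of $\mathfrak n_n-\mathfrak n$ at height $\varepsilon\operatorname{Im}\zeta$ tends to zero in $L^1(\R)$, in probability. The Hilbert transform is of weak type $(1,1)$, so
\[
\int\frac{d(\mathfrak n_n-\mathfrak n)(x)}{x-y-\varepsilon\zeta}\longrightarrow0
\]
in probability over $(\rho,y)$. The convergence is locally uniform in $\zeta\in\C_+$. Since $yw=y+\varepsilon(\zeta+o(1))$ and $M\gamma\sim Z/y$, this is \eqref{eq:goal}.

Finally, the modes in (C3) have $s_k$ within $O(\varepsilon)$ of $y$. By the second assertion of Lemma~\ref{lem:fine}, the average over $y$ of the maximum in (C3) is $o(Z\varepsilon)=o(N)$, in probability over $\rho$.
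\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $I=[\frac34,2]$. Let $h(l)=\sin(2\pi lr)\cos(2\pi l\delta)/(\pi l)$, with $h(0)=2r$. The $l$-th Fourier coefficients of the intervals of radii $r\pm\delta$ are $h(l)\pm h_1(l)$, where $|h_1(l)|\le2\delta$. Hence $x_k=M\prod_jh(k_j)+O(1/M)$. We claim that, for $x\in I$,
\begin{equation}\label{eq:count}
\#\{k:x_k>x\}=\mathcal C(x)+O\big(M^{1-1/(2d)+o(1)}\big),
\end{equation}
where $\mathcal C'$ has $\frac12$-H\"older norm $O(M\gamma)$. The term $O(1/M)$ in $x_k$ can be ignored, since shifting $x$ by this amount changes $\mathcal C$ by $O(\gamma)$.

Split the $k\ne0$ into fibres. A fibre fixes the first index $j$ at which $|k_j|$ is maximal, the sign of $k_j$, and the vector $k'$ of the other coordinates. On it, $l=|k_j|$ ranges over the integers $l\ge l_0$, where $l_0\ge\br{k'}^{1/(d-1)}$. Put
\[
Q=\frac M\pi\prod_{i\ne j}|h(k_i)|\lesssim \frac M{\br{k'}}.
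\]
Since $\ls\ge2dn\delta(2r)^{d-1}$, we have $\alpha:=2\pi\delta Q\le\frac12$. Only $l\le4Q/3$ can contribute. For these $l$ the condition is $\pm\sin(2\pi lr)>x\,\varphi(l/Q)$, where $\varphi(s)=s/\cos(\alpha s)$ is smooth and satisfies $\varphi'\geq1$ on $[0,\frac43]$.

By our assumption on $r$, the number of terms of a block of at most $n$ consecutive multiples of $r$ that fall in a given arc differs from its expected value by $n^{o(1)}$ \cite[Chapter 2, Theorem 3.2]{KN}. Use blocks of length $\lceil\sqrt Q\rceil$ and the monotonicity of $\varphi$. The fibre contributes
\[
\frac Q\pi\int_{\min(1,\,x\varphi(l_0/Q))}^1\arccos(s)\,(\varphi^{-1})'\Big(\frac sx\Big)\frac{ds}x+O\big(Q^{1/2}n^{o(1)}\big)
\]
if $l_0\le 4Q/3$, and nothing otherwise. The derivative in $x$ of the main term has $\frac12$-H\"older norm $O(Q)$. A contributing fibre has $\br{k'}\lesssim M^{1-1/d}$. Summing $Q$ and $Q^{1/2}$ over these fibres proves \eqref{eq:count}.

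Since $\beta<1/(2d+1)$, the error in \eqref{eq:count} is $O(Nn^{-c})$ for some $c>0$. In particular $O(NH)$ resonant modes have $|e_\chi|\le H$, for every $H\ge1$, which gives (C1). By compactness and Lemma~\ref{lem:coarse}(b), $-\mathcal C'/(M\gamma)$ tends to $1/(\pi x^2)$ in $\frac14$-H\"older norm. Its Cauchy integral therefore converges uniformly near $1$. After integration by parts, the error in \eqref{eq:count} contributes $O(n^{-c})$ to \eqref{eq:goal}. This proves \eqref{eq:goal}.

For (C3), repeat the count with $\max(1,|k_1|)\in[2^i,2^{i+1})$. For the fibres with $j\ne1$, the sum of $Q$ is now $O(M\log^{d-2}n)$. Among the fibres with $j=1$, only $O(2^{-i}M\log^{d-2}n)$ contribute, and each main term is $O(2^i)$-Lipschitz. So the count in (C3) is $O(N/\log n)$.
\end{proof}

\section{Consistency of higher-order spectral clustering}\label{sec:consistency}

\subsection{The threshold for the existence of an ideal eigenvector}

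\begin{theorem}\label{thm:threshold}
Consider the thinned model with $p$ uniform on $[p_n,2p_n]$, where $(\log n)^{d+800}/n\le p_n\le\frac12$.
\begin{enumerate}
\item[(a)] If $p_n\sqrt n/\log^{d-1}n\to\infty$, then for every $\rho$ the eigenvector $v$ used by HOSC satisfies $|\br{u,v}|\to1$ in probability, and HOSC is weakly consistent.
\item[(b)] If $p_n\sqrt n/\log^{d-1}n\to0$ and $\rho$ is uniform, then $\max_i|\br{u,v_i}|\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from \eqref{eq:line}, because the Cauchy law is a probability measure without atoms.

For (a), take $\gamma=\ls/\sqrt n$ in Proposition~\ref{prop:criterion}. Then $N=1$, $\Lambda=\sqrt n$ and $\gamma/\log^{d-1}n\to\infty$. Define $s_k$, $y$ and $I$ as in the proof of Theorem~\ref{thm:main}(i). By Section~\ref{sec:verify}, the non-resonant modes satisfy (C1) and contribute $o(1)$ to $g$. By Lemma~\ref{lem:coarse}(b), the number of resonant modes is $O(M\log^{d-1}n)=o(\sqrt n)$. Averaging over $y$ gives (C1) as before. The measure $n^{-1/2}\sum\delta_{s_k}$ over the resonant modes has mass $o(1)$, so the weak type inequality gives (C2) with $\theta=0$, in probability.

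Proposition~\ref{prop:criterion}(b) now gives $\min_\pm\|v\pm u\|\to0$. Each misclassified node contributes at least $1/n$ to the square of this norm.
\end{proof}

\subsection{Spectral embeddings below the threshold}

Let $\Pi_m$ be the orthogonal projection on the $m$ eigenvectors whose eigenvalues are nearest to $\ls$. Algorithm~\ref{algo} fits a few revealed labels inside this space. Regression on eigenvectors is a classical semi-supervised method \cite{BN}, usually applied to the extreme ones.

\begin{algorithm}[h]
\KwIn{Adjacency matrix $A$, the value $\ls$, an integer $m$, and the labels of $\ell$ independent uniform nodes $i_1,\dots,i_\ell$.}
\KwOut{Node labelling $\widehat\sigma$.}
Find a minimizer $\widehat x$ of $\sum_{j\le\ell}|x_{i_j}-\sigma_{i_j}|$ over $x$ in the range of $\Pi_m$ with $\|x\|\le\sqrt n$\;
Set $\widehat\sigma_i=1$ if $\widehat x_i>0$, and $\widehat\sigma_i=-1$ otherwise\;
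\caption{Higher-order spectral clustering with revealed labels.}\label{algo}
\end{algorithm}

\begin{theorem}\label{thm:arctan}
Under either assumption of Theorem~\ref{thm:main},
\[
\max_{1\le m\le n}\Big|\,\|\Pi_mu\|^2-\frac2\pi\arctan\frac{\pi m}{2N}\Big|\longrightarrow0\quad\text{in probability}.
\]
If $m/N\to\infty$ and $\ell/m\to\infty$, then Algorithm~\ref{algo} is weakly consistent.
\end{theorem}

\begin{remark}
For $\ls\asymp n^\beta$ we have $N\asymp n^{1-2\beta}\log^{2d-2}n$. In the thinned model, a vanishing proportion of labels therefore suffices for every $\beta\in(0,\frac12)$. In the SBM with the same edge densities, the label of a node cannot be guessed with a non-vanishing advantage even when all the other labels are revealed.
\end{remark}

\begin{proof}
By \eqref{eq:density}, $(2x/\pi+o(1))N$ eigenvalues lie within $x\gamma$ of $\ls$. By \eqref{eq:line}, they carry mass $\frac2\pi\arctan x+o(1)$. Monotonicity in $m$ gives the first claim.

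Condition on the graph and the labels. Let $\mathcal R(x)=n^{-1}\sum_i|x_i-\sigma_i|$, and let $\widehat{\mathcal R}(x)$ be the corresponding average over the sample. Let $\epsilon_j$ be independent signs and $\mathbf 1_i$ the coordinate vectors. The symmetrization and contraction inequalities give, with the supremum over feasible $x$,
\[
\E\sup_x|\widehat{\mathcal R}(x)-\mathcal R(x)|\lesssim\frac{\sqrt n}\ell\,\E\Big\|\sum_{j\le\ell}\epsilon_j\Pi_m\mathbf 1_{i_j}\Big\|\le\sqrt{m/\ell}.
\]
The vector $\Pi_m\sigma$ is feasible, and $\mathcal R(\Pi_m\sigma)\le\|u-\Pi_mu\|\to0$. Hence $\mathcal R(\widehat x)\to0$ in probability. The proportion of errors is at most $\mathcal R(\widehat x)$.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

When the community signal weakens, the ideal eigenvalue of a geometric graph turns into a resonance with a Lorentzian shape. The single number $N$ decides whether an ideal eigenvector exists. When it does not, $N$ is the order of the number of eigenvectors that replace it.

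Several questions remain. For the GBM we obtain the line shape only for $\beta<1/(2d+1)$. By Proposition~\ref{prop:criterion}, extending it up to $N\to\infty$ is a deterministic question about Fourier coefficients. The same is true for the thinned model on the square torus. Theorem~\ref{thm:threshold}(b) concerns the eigenvectors themselves, and we have not proved that their sign patterns are uncorrelated with the labels. We have not treated the critical case $N\asymp1$, the dimension $d=1$, or radii tending to zero. Finally, one would like to find the community vector in the range of $\Pi_m$ without revealed labels.

\appendix
\section{Auxiliary results}

\subsection{Elimination of distant modes}

We use the matrix Rosenthal inequality \cite[Corollary 7.4]{Mackey}, applied to Hermitian dilations. For independent centred random matrices $Z_i$ and $q$ a multiple of $4$, it gives
\begin{equation}\label{eq:rosenthal}
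\Big(\E\Big\|\sum Z_i\Big\|_q^q\Big)^{1/q}\le Cq\Big[\Big\|\Big(\sum\E Z_i^*Z_i\Big)^{1/2}\Big\|_q+\Big\|\Big(\sum\E Z_iZ_i^*\Big)^{1/2}\Big\|_q+\Big(\sum\E\|Z_i\|_q^q\Big)^{1/q}\Big].
\end{equation}

\begin{lemma}\label{lem:elim}
Restrict $e$ and $V$ to a set $\mathcal J$ of modes. Let $H$ exceed a large absolute constant, and put $D=\diag(\max(|e_\chi|,H)^{-1/2})$. Assume
\[
\Lambda\ge H^3,\qquad \Tr D^2\le NH^{0.01},\qquad\#\{\chi\in\mathcal J:|e_\chi|\le H^{0.7}\}\le NH^{0.71}.
\]
Let $\nn=\{\chi\in\mathcal J:|e_\chi|\le H\}$, $\ff=\mathcal J\setminus\nn$ and $a=N^{-1}\sum_{\chi\in\ff}1/e_\chi$. There are random Hermitian matrices $V'$ and $K'$ with $\|DV'D\|\le H^{-0.48}$ and
\[
\E\big[\rank(V'-V)+\rank\big(K'-(e+V-a)_{\nn\nn}\big)\big]\lesssim(|\mathcal J|+N)\exp(-H^{0.01})
\]
that have the following property. For every matrix $E$ with $\beta:=\|DED\|\le H^{-0.1}$, the block $(e+V'+E)_{\ff\ff}$ is invertible, and its Schur complement is $K'+E_{\nn\nn}+\Delta_1+\Delta_2$, where
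\[
\pm\Delta_1\preceq H^{-0.1}(1+|K'|),\qquad\|\Delta_2\|\lesssim H^{-0.1}(1+H\beta).
\]
If $E$ is Hermitian, this block has the same inertia as $e_{\ff\ff}$.
\end{lemma}

\begin{proof}
Let $q$ be the least multiple of $4$ above $H^{0.01}$. Write $\tn X=(\E\|X\|_q^q/(|\mathcal J|+N))^{1/q}$. By Markov's inequality, the expected number of singular values of $X$ above $3\tn X$ is at most $(|\mathcal J|+N)\exp(-q)$.

\medskip\noindent
(i) \emph{First order.} Let $x_i$ be the rows of $\Phi D$, so that $|x_i|^2\le H^{0.01}/\Lambda^2$. Then $DVD=\sum Z_i$ with $Z_i=\Lambda(x_i^*x_i-D^2/n)$. We have
\[
\sum\E Z_i^2\preceq H^{-0.99},\qquad \sum\|Z_i\|_q^q\le N\Lambda^2(2H^{0.01}/\Lambda)^q\le NH^{-q}.
\]
By \eqref{eq:rosenthal},
\begin{equation}\label{eq:DVD}
\tn{DVD}\lesssim H^{-0.485}.
\end{equation}
The same bound holds for the sum over any subset of the rows. Define $V'$ by replacing with zero the eigenvalues of $DVD$ of modulus above $H^{-0.48}$.

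\medskip\noindent
(ii) \emph{Second order.} Let $\cc=\{|e_\chi|\le H^{0.7}\}$ and $m=|\cc|$. Let $\psi_i$ and $\phi_i$ be the parts of the $i$-th row of $\Phi$ indexed by $\cc$ and $\ff$. Separating the diagonal terms,
\begin{equation}\label{eq:U}
V_{\cc\ff}e_{\ff\ff}^{-1}V_{\ff\cc}=a+\frac a\Lambda V_{\cc\cc}+U,\qquad
U=\Lambda^2\sum_{i\ne j}\psi_i^*\phi_i\,e_{\ff\ff}^{-1}\phi_j^*\psi_j .
\end{equation}
We claim that $\tn U\lesssim H^{-0.12}$. The matrix $U$ is four times the average, over all $B\subset[n]$, of the same sum restricted to $i\in B$, $j\notin B$. So it is enough to treat a fixed $B$.

Condition on $X=\Lambda\sum_{j\notin B}e_{\ff\ff}^{-1}\phi_j^*\psi_j$, which satisfies $\tn X\lesssim H^{-0.485}$ by \eqref{eq:DVD}. Apply \eqref{eq:rosenthal} to the centred matrices $Z_i=\Lambda\psi_i^*\phi_iX$, $i\in B$. First, $\sum\E Z_i^*Z_i\preceq(m/N)X^*X$. In the normalization $\tn{\cdot}$, the first term in the bracket of \eqref{eq:rosenthal} is therefore $O(H^{-0.13})$.

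For the other two terms, let $\phi(y)$ be the value of $\phi_i$ when $(X_i,\sigma_i)=y$, and put $G(y)=\Lambda^2|\phi(y)X|^2$. The matrix $\sum\E Z_iZ_i^*$ is at most the compression of multiplication by $G$ to the span of $m$ orthonormal functions of modulus one. By Jensen's inequality in an eigenbasis, the trace of its $(q/2)$-th power is at most $m\int G^{q/2}$. Also
\[
\sum\E\|Z_i\|_q^q\le n(m/n)^{q/2}\int G^{q/2}\le m\int G^{q/2}.
\]
Now $G(y)^{1/2}$ is the norm of $\sum_{j\notin B}\Lambda^2(\phi(y)e_{\ff\ff}^{-1}\phi_j^*)\psi_j$. This is a sum of independent centred vectors of norm at most $H^{0.37}/\Lambda$. Their total variance is at most $mN^{-2}\sum_\ff e_\chi^{-2}\le H^{-0.28}$. By \eqref{eq:rosenthal} again, $(\E G(y)^{q/2})^{1/q}\lesssim H^{-0.13}$. The claim follows.

\medskip\noindent
(iii) \emph{The Schur complement.} The block $(D(e+V'+E)D)_{\ff\ff}$ is within $H^{-0.48}+\beta$ of a diagonal matrix of signs. This gives invertibility and the statement on inertia. It also shows that the Schur complement equals
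\[
(e+V'-a)_{\nn\nn}+E_{\nn\nn}-\Delta_0+\Delta_2,\qquad \Delta_0=V'_{\nn\ff}e_{\ff\ff}^{-1}V'_{\ff\nn}-a,
\]
where $\|\Delta_0\|\le2H^{0.04}$ and $\|\Delta_2\|\lesssim H\big(H^{-1.44}+\beta(H^{-0.48}+\beta)\big)$.

Let $Y$ be the spectral part of $(\Delta_0)_{\cc\cc}$ with eigenvalues of modulus above $H^{-0.11}$, extended by zero. By \eqref{eq:U}, its rank is at most $3\rank(V'-V)$ plus the number of singular values of $U$ above $\frac12H^{-0.11}$. Put $K'=(e+V'-a)_{\nn\nn}-Y$ and $\Delta_1=Y-\Delta_0$. The rank bound follows, and
\[
\|\Delta_1\|\le4H^{0.04},\qquad\|(\Delta_1)_{\cc\cc}\|\le H^{-0.11},\qquad\|K'-e_{\nn\nn}\|\le2H^{0.52}.
\]
Let $P=1(|K'|\le H^{0.52})$. Then $\|e_{\nn\nn}P\|\le3H^{0.52}$, so the rows of $P$ outside $\cc$ form a matrix of norm at most $3H^{-0.18}$. Hence $\|P\Delta_1P\|\lesssim H^{-0.11}$. For $J=(1+|K'|)^{-1/2}$ we have $\|J(1-P)\|\le H^{-0.26}$. Therefore $\|J\Delta_1J\|\le H^{-0.1}$, as required.
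\end{proof}

\subsection{The spectrum in a bounded window}

The next lemma uses that the frequencies in a window satisfy few additive relations. A similar effect was observed for lacunary Vandermonde matrices in \cite{TW}.

\begin{lemma}\label{lem:window}
In the setting of Proposition~\ref{prop:criterion}(a), restrict $e+V$ to the geometric modes with $|e_\chi|\le H$. As $n\to\infty$ and then $H\to\infty$, its eigenvalue counting measure, divided by $N$, tends vaguely in probability to $dx/\pi$.
\end{lemma}

\begin{proof}
Fix $H$ and $\zeta\in\C_+$. Let $\mathcal K\subset\Z^d$ be the set of frequencies, so that $|\mathcal K|=O(N)$. Let $\mathsf r(l)$ count the pairs in $\mathcal K^2$ with difference $l$. Then $\sum_l\mathsf r(l)^2$ counts the solutions of $k-k'=k''-k'''$ in $\mathcal K$. In a solution, the two largest moduli of the first coordinates are within a factor $3$. So (C3) gives $\sum_l\mathsf r(l)^2=o(N^3)$.

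Let $\psi_i$ be the restricted rows of $\Phi$, and put $Z_i=\Lambda(\psi_i^*\psi_i-1/n)$. Then $\|Z_i\|_1=O(1/\Lambda)$. Define
\[
R=\Big(e+\sum_{i\ge1}Z_i-\zeta\Big)^{-1},\qquad R_1=\Big(e+\sum_{i\ge2}Z_i-\zeta\Big)^{-1},\qquad
\xi=\Lambda^2\psi_1R_1\psi_1^*.
\]
We have $\xi=N^{-1}\sum_lq_l\exp(2\pi i\,l\cdot X_1)$, where $q_l=\sum_{k-k'=l}(R_1)_{kk'}$. Translating all the positions shows that $\E q_l=0$ for $l\ne0$. Resampling one position changes $R_1$ by $O(1/\Lambda)$ in trace norm. By the Efron--Stein inequality, $\Var q_l\lesssim n/\Lambda^2=N$. By Cauchy--Schwarz, $|q_l|^2\le\mathsf r(l)\sum_{k-k'=l}|(R_1)_{kk'}|^2$. Use the first bound when $\mathsf r(l)>\eta N$ and the second otherwise. For every $\eta>0$,
\[
\Var\xi=\frac1{N^2}\sum_l\Var q_l\lesssim\frac{\sum_l\mathsf r(l)^2}{\eta^2N^3}+\eta .
\]
Thus $\Var\xi\to0$. Put $\mathsf m=\E\xi=N^{-1}\E\Tr R_1$. The bound on $\Var q_0$ shows that $N^{-1}\Tr R-\mathsf m\to0$ in probability.

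Insert $R=R_1-R_1Z_1R_1+R_1Z_1R_1Z_1R$ into the last term of the identity $I=(e-\zeta)\E R+n\,\E[Z_1R]$, and use $\E[Z_1R_1]=0$. With errors $o(N)$ in trace norm,
\[
I=(e-\zeta)\E R_1-n\,\E[\xi\,\psi_1^*\psi_1R_1]+o(N)=(e-\zeta-\mathsf m)\E R_1+o(N).
\]
Since $\operatorname{Im}\mathsf m\ge0$, we may invert $e-\zeta-\mathsf m$ and take traces. By (C2), every limit point of $\mathsf m$ solves
\[
\mathsf m=\frac1\pi\int_{-H}^H\frac{dx}{x-\zeta-\mathsf m}.
\]
This equation gives $|\mathsf m|\lesssim\log H$, and then $\mathsf m=i+O(H^{-1}\log H)$. The lemma follows.
\end{proof}

\subsection{Fourier coefficients on the macroscopic scale}

\begin{lemma}\label{lem:coarse}
In either example, let $M=n/\ls$, $x_\chi=t_\chi/\ls$ and $x_k=x_{(k,+)}$.
\begin{enumerate}
\item[(a)] We have $\sum_\chi|x_\chi|\lesssim M\log^dn$. The label modes other than $\chi_0$ satisfy $|x_\chi|\le1-c$ for some $c>0$, and over them $\sum x_\chi^2+|\sum x_\chi|\lesssim M$.
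\item[(b)] Let $\varphi$ be bounded, with $\varphi(x)=c_1x+O(x^2)$. Then $|\sum_k\varphi(x_k)|\lesssim M\log^{d-1}n$. Suppose in addition that $\varphi$ is continuous almost everywhere, that $n^{1/3}\le M\le n$, and that the $\rho_j$ (or $r$) are fixed irrationals. Then, with $\gamma$ as in \eqref{eq:gamma},
\[
\frac1{M\gamma}\sum_k\varphi(x_k)\longrightarrow{\rm p.v.}\int_\R\varphi(x)\frac{dx}{\pi x^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The indicator $F$ of a box with half-sides $\rho_j$ has $\widehat F(k)=\prod_j\sin(2\pi k_j\rho_j)/(\pi k_j)$. Hence $|x_\chi|\lesssim M/\br k$, which gives the first bound in (a). We use the elementary estimates
\[
\#\{k:\br k\le y\}\sim\frac{2^dy\log^{d-1}y}{(d-1)!},\qquad
\sum_{|l|\le L}\frac{\sin(2\pi l\rho_j)}{\pi l}=1+O(1/L).
\]
Sums of $\widehat F$ over cubes are thus bounded. Summing over one coordinate at a time also gives
\begin{equation}\label{eq:signed}
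\sum_{\br k\le y}\widehat F(k)=O(\log^{d-2}y),\qquad y\geq2 .
\end{equation}

(a) The bounds on the sums over label modes follow from the bound over cubes, Parseval's identity and $0\le\Fin-\Fout\le1$. In the thinned model, $x_{(k,-)}=\prod_j\sinc(2\pi k_j\rho_j)$. In the GBM, $x_{(k,-)}$ is a Fourier coefficient of the uniform distribution on a cubical shell. Suppose $k_1\ne0$. At least a third of this shell is the product of $[-r,r]$ with the shell in the other coordinates. On that part, the normalized coefficient has modulus at most $|\sinc(2\pi k_1r)|$. In both cases $|x_{(k,-)}|\le1-c$ for $k\ne0$.

(b) Fix $L\ge1$. By \eqref{eq:signed}, the $k$ with $\br k>LM$ contribute
\[
O\big(M\log^{d-2}(LM)+L^{-1}M\log^{d-1}(LM)\big).
\]
Taking $L=1$ gives the upper bound.

For the limit, take $k$ uniform in $\{\br k\le LM\}$. The vector formed by $\br k/M$ and the $k_j\rho_j \bmod 1$ is asymptotically uniform on $[0,L]\times\T^d$. Indeed, in Weyl's criterion the sum over a coordinate with non-zero frequency is $O(1)$, and there are $O(M\log^{d-2}M)$ values of the other coordinates. With probability tending to one, all $k_j$ are non-zero and $o(M)$. In both examples we then have $x_k=M\prod_j\sin(2\pi k_j\rho_j)/(\pi k_j)+o(1)$, with $\rho_j=r$ in the GBM.

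Therefore $(M\gamma)^{-1}\sum_{\br k\le LM}\delta_{x_k}$ converges weakly to a symmetric, absolutely continuous measure. These measures increase with $L$. As $L\to\infty$, the mass of $\{|x|>s\}$ tends to
\[
\frac{2^d\log^{d-1}M}{(d-1)!\,\gamma}\cdot\frac{(2/\pi)^d}{\pi^ds}=\frac2{\pi s},
\]
where $2/\pi$ is the mean of $|\sin|$. This identifies the limit as $dx/(\pi x^2)$.
\end{proof}

\subsection{Fourier coefficients on the microscopic scale}

\begin{lemma}\label{lem:fine}
Use the notation of the proof of Theorem~\ref{thm:main}(i), but let $\varepsilon\to0$ be any sequence with $Z\varepsilon\to\infty$. Put
\[
f_n(x)=(Z\varepsilon)^{-1}\#\{k:s_k>0,\ \log s_k\in[x,x+\varepsilon]\}.
\]
Let $f_{n,i}$ count only the $k$ with $2^i\le\max(1,|k_1|)<2^{i+1}$. Then $f_n\to\pi^{-1}\exp(-x)$ and $\max_if_{n,i}\to0$ in $L^1_{\rm loc}(\R)$, in probability over $\rho$.
\end{lemma}

\begin{proof}
Weak convergence of $f_n$ follows from Lemma~\ref{lem:coarse}(b). We upgrade it by a second moment computation. In this proof $M=1/\tau(p_n)$, and $\vartheta_j=2\pi\rho_j$ are independent and uniform on $(0,\pi)$.

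Fix a small $a>0$; constants may depend on it. Let
\[
\mathcal K=\Big\{k\in\mathbb N^d:\min_jk_j\ge M^a,\ aM\le\br k\le M/a\Big\},\qquad |\mathcal K|\asymp M\log^{d-1}M .
\]
For each $j$, let $\Theta_j$ be one of the four arcs of the circle on which $|\sin|\ge a$ and $|\cos|\ge a$. Let $\Omega_k$ be the event that $k_j\vartheta_j\in\Theta_j$ for all $j$. Put
\[
Y_k=\sum_j\log|\sin k_j\vartheta_j|-\log\frac{\br k}M,\qquad
F_n(x)=\frac1{\varepsilon|\mathcal K|}\sum_{k\in\mathcal K}1(\Omega_k)\,1(Y_k\in[x,x+\varepsilon]).
\]
Up to a translation and a convergent factor, both depending on $\rho$, the function $f_n$ is a finite sum of such functions $F_n$ plus a non-negative remainder. By the equidistribution in the proof of Lemma~\ref{lem:coarse}, the limiting mass of the remainder on a compact set tends to zero with $a$.

For the same reason, for almost every $\rho$, $F_n$ converges weakly to a continuous function $F$ of compact support. Namely, $F$ is the density of $\sum_j\log|\sin\alpha_j|-\log U$ on the event $\{\alpha_j\in\Theta_j\ \forall j\}$, where the $\alpha_j$ are uniform angles, $U$ is uniform on $[a,1/a]$, and all are independent. Now
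\begin{equation}\label{eq:second}
\E\int F_n^2=\frac1{|\mathcal K|^2}\sum_{k,k'\in\mathcal K}\E\Big[1(\Omega_k\cap\Omega_{k'})\,\frac{(\varepsilon-|Y_k-Y_{k'}|)_+}{\varepsilon^2}\Big].
\end{equation}
We show that this tends to $\int F^2$, and that the pairs with $k_1/k_1'\in[\frac12,2]$ contribute $o(1)$. The first fact gives $\E\int(F_n-F)^2\to0$. The second gives $\E\int\sum_iF_{n,i}^2\to0$ for the dyadic parts $F_{n,i}$ of $F_n$. Together they prove the lemma.

Let $L\to\infty$ slowly. Say that $k$ and $k'$ are \emph{separated} in coordinate $j$ if $k_j/k_j'\notin[1/L,L]$. Put $D_j=\log|\sin k_j\vartheta_j|-\log|\sin k_j'\vartheta_j|$, and consider its law on the event that both phases lie in $\Theta_j$.

\medskip\noindent
(i) \emph{Pairs with a separated coordinate.} Suppose $k_j>Lk_j'$. Then $|dD_j/d\vartheta_j|\asymp k_j$ on the $O(k_j)$ intervals that make up the event. So $D_j$ has a bounded density, and the term in \eqref{eq:second} is $O(1)$.

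On each period of $k_j\vartheta_j$, the phase $k_j'\vartheta_j$ moves $L$ times more slowly, and its values over the periods equidistribute. By a change of variables on each period, the density of $D_j$ converges in $L^1$, uniformly over such pairs, to the density obtained from two independent uniform phases. Being bounded, it converges in $L^2$.

If all $d\ge2$ coordinates are separated, the density of $\sum_jD_j$ therefore converges uniformly to its continuous limit. This covers a proportion $1-o(1)$ of the pairs, and they contribute $\int F^2+o(1)$. The other pairs with a separated coordinate contribute $o(1)$.

\medskip\noindent
(ii) \emph{Pairs with no separated coordinate.} Cover $\mathcal K$ by $O(\log^{d-1}M)$ dyadic boxes $B=\prod_j[Q_j,2Q_j)$. We claim that for independent uniform $k,k'\in B$,
\begin{equation}\label{eq:box}
\mathbb P\big(\Omega_k\cap\Omega_{k'},\ |Y_k-Y_{k'}|\le\varepsilon\big)\lesssim\varepsilon+1/M .
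\end{equation}
Given this, the Cauchy--Schwarz inequality between boxes bounds the contribution of these pairs to \eqref{eq:second} by
\[
C(\log L)^d\big(\log^{1-d}M+(\varepsilon|\mathcal K|)^{-1}\big),
\]
which is $o(1)$ if $L$ grows slowly enough.

\medskip\noindent
(iii) \emph{One coordinate.} To prove \eqref{eq:box}, first drop the index $j$ and take integers $k\ne k'$ in $[Q,2Q)$. Put
\[
\omega=k'/k,\qquad \eta=|1-\omega|,\qquad c=\cot k\vartheta,\qquad c'=\cot k'\vartheta .
\]
Then $dD/d\vartheta=k(c-\omega c')$. The set $G$ on which both phases lie in $\Theta$ has $O(Q)$ components. For dyadic $\kappa\lesssim1$, let $G_\kappa$ be its part where $\kappa\le|c-\omega c'|<2\kappa$. The Wronskian $\mathsf w=\sin(k\vartheta)\sin(k'\vartheta)\,dD/d\vartheta$ satisfies
\[
2\mathsf w=(k-k')\sin((k+k')\vartheta)-(k+k')\sin((k-k')\vartheta),\qquad
\frac{d\mathsf w}{d\vartheta}=(k'^2-k^2)\sin(k\vartheta)\sin(k'\vartheta).
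\]
By the first identity, $|\sin((k-k')\vartheta)|\lesssim\kappa+\eta$ on $G_\kappa$. If $\kappa\ge\eta$, this gives $|G_\kappa|\lesssim\kappa$. If $\kappa<\eta$, it shows that $G_\kappa$ meets $O(\eta Q)$ components of $G$. By the second identity, it has length $O(\kappa/(\eta Q))$ in each of them. So $|G_\kappa|\lesssim\kappa$ in all cases.

Next we count the solutions of $D=v$ in $G_\kappa$. Each component of $G$ contains at most two, since $\mathsf w$ is strictly monotone there. At a solution,
\[
\exp(2v)=\frac{1+c'^2}{1+c^2}=\frac{1+c'^2}{1+\omega^2c'^2}+O(\kappa).
\]
The last fraction has derivative in $c'$ of modulus $\gtrsim\eta$. Hence each of the two phases is confined to an arc of length $O(\kappa/\eta)$. If the solution lies in the $l$-th period of $k'\vartheta$, then $lk/k'\bmod1$ is confined to such an arc too. So there are $O(\gcd(k,k')+Q\min(1,\kappa/\eta))$ solutions, and $|dD/d\vartheta|\asymp Q\kappa$ at each.

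The average of $\gcd(k,k')$ over the pairs is $O(\log Q)$, and the average of $\min(1,\kappa/\eta)$ is $O(\kappa\log(2+1/\kappa))$. Consequently, on the event $\{k\ne k',\ \vartheta\in G_\kappa\}$, the law of $D-\log(k/k')$ has mass $O(\kappa)$ and density $O(h(\kappa)/\kappa)$, where
\[
h(\kappa)=\frac{\log Q}Q+\kappa\log(2+1/\kappa).
\]

\noindent
(iv) \emph{Proof of \eqref{eq:box}.} The coordinates are independent. Also $M^a\lesssim Q_j\lesssim M^{1-a}$ and $\log(1/\varepsilon)\lesssim\log M$. The event $k=k'$ has probability $O(1/M)$.

Suppose $k$ and $k'$ differ in two given coordinates. Use the mass bound for the coordinate with the smaller $\kappa$, and the mass or density bound for the other. With $h$ taken at the smaller of the two $Q_j$, the contribution is
\[
\lesssim\sum_\kappa\min\big(\kappa^2,\varepsilon h(\kappa)\big)\lesssim\varepsilon .
\]
Suppose finally that they differ in one coordinate only, of size $Q$. The other coordinates agree with probability $O(Q/M)$, so the contribution is
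\[
\lesssim\frac QM\sum_\kappa\min\Big(\kappa,\frac{\varepsilon h(\kappa)}\kappa\Big)
\lesssim\frac QM\Big(\sqrt{\frac{\varepsilon\log Q}Q}+\varepsilon\log^2M\Big)\lesssim\varepsilon+\frac1M .
\]
This proves \eqref{eq:box} and the lemma.
\end{proof}

\end{document}
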